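# A Simpler Proof that Finite Interleaving with Synchronization is Identifiable

Claude

*Autonomous unpublished manuscript*

## Abstract

Ross stated that finite interleaving expressions with synchronization can be identified exactly from positive traces in time $O(nk^2)$, for $n$ examples over an alphabet of size $k$. A self-contained proof is given. When the letters are distinct, it consists of trapping the partial order of the target between two orders computed from the examples. The statement also allows repeated letters, but there the original algorithm fails on a target of size four. That case is proved with a four-step recursion, which has the same time bound and needs only $O(k^2)$ suitable examples.

**Key words:** inductive inference, exact identification, interleaving, shuffle, synchronization, partial orders.

## 1 Introduction

An interleaving expression describes finitely many sequential processes that run concurrently and perform certain actions together. The inference problem is to recover such an expression from observed runs alone. The main theorem of Ross [15] says that this can be done exactly in time $O(nk^2)$.

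Ross's proof uses a series of structural inductions on traces, a digraph whose arcs carry path lengths, a separate procedure for synchronization, and an induction on terms for convergence. This paper replaces them by one comparison of three partial orders (section 3.2). That comparison covers alphabets of distinct letters, and it also yields Ross's $O(k^4)$ bound for dialogues and his two-example theorem.

The theorem is stated for multisets of letters, however. Ross reduces that case to the previous one by indexing the occurrences of each letter, and this reduction is invalid. Section 3.3 exhibits the failure and supplies a proof. No lemma of [15] is used, nor any theorem on shuffle decomposition.

Section 2 defines the language, and section 3 proves the theorem. Section 4 records the PAC bound. Related work is discussed in section 5.

## 2 Language definition and properties

### 2.1 Definition

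The alphabet $\Sigma$ is a multiset of $k$ letters. The trace rules of [15], unfolded for several terms, are as follows.

**Definition 1** An *expression* is $E=t_1\parallel_A\cdots\parallel_A t_m$, where the *terms* $t_i$ are words and $A$ is a set of letters. A step either removes a letter outside $A$ from the front of one term, or removes the same letter of $A$ from the front of every term. A *trace* lists the letters, one per step, of a run that empties all the terms. The set of traces is $\mathcal T(E)$. □

As in [15], expressions are *well-behaved*: they have traces, and these are arrangements of $\Sigma$.

For a multiset $P$ of words, $L(P)$ denotes the set of their interleavings without synchronization. Empty words are dropped from such multisets, and $L(\emptyset)$ consists of the empty word.

### 2.2 Trace properties

**Lemma 2** *The trace sets of well-behaved expressions are exactly the products*

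$$L(P_0)\,\alpha_1\,L(P_1)\cdots\alpha_r\,L(P_r)\tag{1}$$

*in which no letter $\alpha_i$ occurs in any $P_j$.*

**Proof:** A synchronizing step takes a letter from every term, so all terms contain the same sequence $\alpha_1,\dots,\alpha_r$ of letters of $A$. Cut the terms at these letters, and let $P_j$ collect their $j$th pieces. Between synchronizing steps, a run interleaves the corresponding pieces freely and completely.

Conversely, pad the $P_j$ with empty words to a common positive size. Join their $i$th words by the $\alpha$'s to form $t_i$, and take $A=\{\alpha_1,\dots,\alpha_r\}$. □

Hypotheses may therefore be given in the form (1).

## 3 Exact identification from positive examples

### 3.1 The problem

The examples are traces of an unknown target $E$. A hypothesis $H$ is *exact* if $\mathcal T(H)=\mathcal T(E)$. A *counterexample* is a member of $\mathcal T(E)\setminus\mathcal T(H)$. Different letters are represented by different numbers in $\{1,\dots,k\}$, and operations on letters, counters and pointers have unit cost.

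**Theorem 3** *There is an algorithm that computes a hypothesis $H$ from any $n\ge1$ examples in time $O(nk^2)$, with the following properties.*

*(a) Every target $E$ has a set $C$ of $O(k^2)$ traces such that $H$ is exact whenever the examples include $C$.*

*(b) If $\Sigma$ has no repeated letter, two traces suffice for $C$. In this case $H$ generates all the examples, and has a counterexample unless it is exact. Any dialogue in which the teacher replies with counterexamples reaches an exact hypothesis after at most $\binom k2$ replies, in total time $O(k^4)$.*

Part (a) gives the main theorem of [15], since every presentation of $\mathcal T(E)$ eventually includes $C$. Section 3.2 proves both parts for distinct letters, and section 3.3 proves (a) in general.

### 3.2 Greedy algorithm

Suppose that $\Sigma$ has no repeated letter. The algorithm is in figure 1.

> 1. Let $R$ be the partial order consisting of the pairs $(a,b)$ such that $a$ precedes $b$ in every example.
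> 2. Let $Z$ be the set of letters that are $R$-comparable with all the others. Cut the first example at these letters, which become the $\alpha_i$.
> 3. From the $j$th piece, repeatedly remove an $R$-chain that is inclusion-maximal among the letters left. These chains are the words of $P_j$.
> 4. Return the product (1).
>
> Figure 1: Greedy algorithm

For instance, the examples $abecdfg$ and $eabcfgd$ give $Z=\{c\}$ and the hypothesis $L(ab,e)\,c\,L(d,fg)$.

**Proof of theorem 3 for distinct letters:** For an expression $F$ in the form (1), write $a<_Fb$ if $a$ lies in an earlier factor than $b$, or precedes $b$ in a word of some $P_j$. The traces of $F$ are the arrangements that respect $<_F$.

Form one trace by listing the words of each $P_j$ one after another, and a second by listing them in the opposite order. The pairs common to these two traces are exactly those of $<_F$. Hence $\mathcal T(F)\subseteq\mathcal T(G)$ if and only if ${<_G}\subseteq{<_F}$.

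Both $<_E$ and $<_H$ are contained in $R$, the latter by construction and transitivity. So $H$ generates every example. If $H$ has no counterexample, then

$${<_H}\ \subseteq\ {<_E}\ \subseteq\ R. \tag{2}$$

We show that (2) makes $H$ exact. Wherever a $P_j$ of $E$ is a single word, regard its letters as further $\alpha$'s. The $\alpha$'s of $E$ are then precisely the letters $<_E$-comparable with all the others. The letters of $Z$ have this property already under $<_H$, and no others have it even under $R$. Thus the $\alpha$'s of $E$ form $Z$, and $E$ and $H$ cut the first example into the same pieces.

Within a piece, (2) says that each word of $H$ lies in a word of $E$, and that each word $w$ of $E$ is an $R$-chain. The first chain taken from $w$ was maximal while all of $w$ was still available, so it equals $w$. Therefore $H$ is exact.

If the examples include the two traces formed above for $E$, then $R={<_E}$ and (2) holds. A counterexample reverses a pair of $<_H$ and so deletes it from $R$, which can happen at most $\binom k2$ times.

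Updating $R$ and $Z$ costs $O(k^2)$ per example. A maximal chain is found in one scan of the piece: take the first letter left, and then each remaining letter that is $R$-above the last one taken. So a hypothesis also costs $O(k^2)$, and both time bounds follow. □

Any choice of maximal chains will do. Taking a longest chain first in each piece, and joining these in one term, gives a maximum-sized term as in [15].

### 3.3 Repeated letters

Ross gives the $i$th occurrence of a letter in each example the index $i$, and then treats the letters as distinct. For the target $ab\parallel_\emptyset ac$, the indexed traces are

$$a_1ba_2c,\qquad a_1a_2bc,\qquad a_1a_2cb,\qquad a_1ca_2b.$$

Their common pairs say only that $a_1$ comes first. Given all four, his algorithm returns $a.(a\parallel b\parallel c)$. This hypothesis generates them all, and also generates $abca$. It is inexact, and no positive example can correct it. A different algorithm is needed.

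#### 3.3.1 Synchronization set inference

**Lemma 4** *If $P$ has at least two words and at least two different letters, then no letter of $P$ has the same set of positions throughout $L(P)$. Otherwise $L(P)$ is a single word.*

**Proof:** Take a word containing the letter $c$. Either another word contains a different letter, or the other words consist of $c$'s and this word contains a different letter. In both cases a $c$ and a different letter lie in different words. Interleave so that these two are adjacent, and exchange them. The last assertion is immediate. □

The algorithm cuts the examples at the letters that have the same set of positions in all of them. Suppose first that all of $\mathcal T(E)$ is given. These letters include the $\alpha_i$. By lemma 4, any others occur only in factors $L(P_j)$ that are single words. So the cuts again display $\mathcal T(E)$ as a product (1). At most $k+1$ traces force the same cuts: any one trace, and for each movable letter a trace in which its positions differ.

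It remains to treat each piece, that is, to recover $P$ from a set $S\subseteq L(P)$. Write $\bar w=c$ if $w$ is a power of the letter $c$, and $\bar w=w$ otherwise. Splitting $c^j$ into $j$ words $c$ preserves $L(P)$. Hence we may assume that $\bar w=w$ for the words to be recovered. The lemmas below do not need this assumption.

#### 3.3.2 Labels and prefixes

A *labelling* of a word assigns positive integers to its positions, nonincreasing from left to right, such that letter number $i$ always receives a label congruent to $i$ modulo $k$. Choosing the least possible values from right to left gives the pointwise least labelling. "Label" refers to this one from now on. A label determines its letter, and deleting a prefix leaves the other labels unchanged. The *depth* of a word is its first label.

Let $M(P)$ be the multiset of all labels of the words of $P$. Let $\mu(S)$ be the multiset of labels of one word of $S$ with least label sum.

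**Lemma 5** *$\mu(L(P))=M(P)$, whichever minimizing word is chosen.*

**Proof:** The labels of an interleaving restrict to a labelling of each word of $P$. So they are pointwise at least that word's own labels. Merging the words in nonincreasing order of label achieves equality everywhere. □

For a nonempty word $x$, let $\partial_xP$ be obtained by deleting all leading copies of $x$ from each word of $P$. Let $S/x=\{v:x^ev\in S\}$, where $e\ge0$ is greatest such that this set is nonempty. For a letter $a$, clearly $L(P)/a=L(\partial_aP)$. We need one more word with this property.

Order the letters by number, except that $a$ is made least. Among the nonempty prefixes $x$ of the words in a collection $X$, consider those for which $x^\omega=xxx\cdots$ is lexicographically greatest. Let $\lambda_a(X)$ be the shortest of them.

**Lemma 6** *If $\lambda=\lambda_a(P)$, then $\lambda_a(L(P))=\lambda$ and $L(P)/\lambda=L(\partial_\lambda P)$.*

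**Proof:** Read letters as digits in base $B=k+2$, with $a$ read as $0$, and let $\rho(x)=0.xxx\ldots$ The digit $B-1$ is unused, so $\rho$ compares words exactly as their infinite powers compare. Words with equal infinite powers are powers of a common word. Since $\lambda$ is shortest, $\rho(x)=\rho(\lambda)$ holds exactly when $x$ is a power of $\lambda$.

Put $\theta=(B-1)\rho(\lambda)$ and

$$g(x)=\sum_{i=1}^{|x|}B^{-i}(x_i-\theta)=(1-B^{-|x|})\,(\rho(x)-\rho(\lambda)).$$

Then $g\le0$ on the prefixes of words of $P$.

Let $x$ be a prefix of an interleaving. Suppose that one word contributes its prefix $y=y_1\cdots y_m$ to $x$, with $y_j$ at position $j+s_j$. The weights $\gamma_j=B^{-s_j}$ are positive and nonincreasing. With $\gamma_{m+1}=0$, the share of this word in $g(x)$ is

$$\sum_{j=1}^m\gamma_jB^{-j}(y_j-\theta)=\sum_{j=1}^m(\gamma_j-\gamma_{j+1})\,g(y_1\cdots y_j)\le0,$$

and equality forces $g(y)=0$.

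Thus $g(x)\le0$, which gives the first claim because $\lambda$ is itself a prefix of an interleaving. If $x=\lambda^e$, then $g(x)=0$, so every word contributes a power of $\lambda$, possibly empty. The greatest $e$ is therefore reached exactly by using all the leading copies of $\lambda$ in every word. This gives the second claim. □

#### 3.3.3 Hypothesis construction

The words of $P$ are found one at a time, and $K$ holds those found so far. Start with $K=\emptyset$. While the total length of $K$ is less than the length of the piece, add $\mathrm{Term}(S,K)$ to $K$ (figure 2). Each addition is called a *pass*.

> Term($S,K$):
>
> 1. If $S=\{w\}$, return $\bar w$.
> 2. Let $d$ be the largest label in the multiset difference $\mu(S)-M(K)$, let $a$ be its letter, and let $\lambda=\lambda_a(S)$. Compute $S/\lambda$ and $S/a$.
> 3. If $d$ occurs in $\mu(S/\lambda)-M(\partial_\lambda K)$, return $\mathrm{Term}(S/\lambda,\partial_\lambda K)$.
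> 4. Return the longer of $\lambda$ and $a^p\,\mathrm{Term}(S/a,\partial_aK)$, where $p$ is the number of leading $a$'s of $\lambda$.
>
> Figure 2: Term extraction

The algorithm *gives up* if step 2 finds no label, if $S/\lambda$ or $S/a$ has as many words as $S$, or if the final $K$ does not have the letters of the piece. It then returns the interleaving of the $k$ single letters.

**Lemma 7** *Let $P$ be the multiset union of $K$ and a nonempty $U$. Then $\mathrm{Term}(L(P),K)$ does not give up, and returns $\bar w$ for some deepest word $w$ of $U$.*

**Proof:** Use induction on the total length of $P$, and write $S=L(P)$. If $S$ is a single word, then by lemma 4 $P$ has only one word or only one letter, and step 1 is correct.

Otherwise $P$ has at least two words and two different letters. By lemma 5, $d$ is the greatest depth in $U$, and the deepest words of $U$ begin with $a$. By lemma 6, $\lambda=\lambda_a(P)$. So $\lambda$ begins with $a^pb$ for some $b\ne a$. If $p\ge1$, every word of $P$ begins with $a$, since any other first letter would beat $\lambda$.

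Whether $p=0$ or $p\ge1$, it follows that the words of $P$ have more than $p$ leading $a$'s in total. The words of $S$ that contribute to $S/a$ therefore begin with $a^{p+1}$, while those that contribute to $S/\lambda$ begin with $a^pb$. Both sets are nonempty, so both are smaller than $S$.

By lemmas 5 and 6, step 3 tests whether $d$ is a label of $\partial_\lambda U$. A word of $U$ that is shortened by $\partial_\lambda$ loses a $b$, whose label is below $d$, so all its remaining labels are below $d$. If the test succeeds, the deepest words of $\partial_\lambda U$ are thus unshortened deepest words of $U$, and induction applies.

If the test fails, every deepest word of $U$ begins with $\lambda$. Then $p\ge1$, and all words of $P$ begin with $a$. By induction, the call in step 4 returns $\bar v$ for a deepest word $v$ of $\partial_aU$. Say that $v$ comes from $w=a^jv$ in $U$, where $j\ge1$. The depth of $w$ is the least integer congruent to the number of $a$ that is at least the depth of $v$. This is a nondecreasing function of the depth of $v$, so $w$ is deepest in $U$. Hence $w$ begins with $\lambda$, $j=p$, and $\bar w=w$.

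Both candidates in step 4 are prefixes of $w$. If $\bar v=v$, the second is $w$. Otherwise $w=a^pb^q$, whose infinite power exceeds that of each of its proper prefixes, and so $\lambda=w$. □

#### 3.3.4 Example inference

Return to $S=L(ab,ac)$, with $a,b,c$ numbered $1,2,3$ and $k=4$. The least label sum is attained by $aacb$, with labels $5,5,3,2$. Thus $d=5$, $\lambda=ac$ and $S/\lambda=\{ab\}$. The first pass returns $ab$ through step 3.

In the second pass $K=\{ab\}$, and the test fails. Step 4 calls $\mathrm{Term}(\{bc,cb\},\{b\})$, obtains $c$, and returns $ac$.

#### 3.3.5 Algorithm analysis

**Proof of theorem 3(a):** *Convergence.* Run the algorithm on all of $\mathcal T(E)$. By section 3.3.1 and lemma 7, the result is exact. There are at most $k$ passes in all. Each makes at most $k$ calls, since the words get shorter.

A call that passes step 1 reads five quantities from the data: $\mu(S)$, $\lambda_a(S)$, the exponents defining $S/\lambda$ and $S/a$, and $\mu(S/\lambda)$. Each comes from an extremum attained by a single trace. Put one such trace for each quantity into $C$, together with the traces that force the cuts. Then $|C|\le5k^2+k+1$.

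Now take any example set between $C$ and $\mathcal T(E)$. By induction along the run, the same prefixes are removed and each extremum has the same value. Ties in $\mu$ do not matter, by lemma 5. The witnesses for the two exponents continue with $a^pb$ and $a^{p+1}$ respectively, so the run neither stops early in step 1 nor gives up. It therefore returns the same exact hypothesis.

*Complexity.* For arbitrary examples, store each set of pieces in a trie with ordered children. At each node, record the number of continuations and a pointer to one with least label sum. This costs $O(nk^2)$. Every set $S$ in figure 2 is then a node.

The lexicographically greatest word $W$ of $S$ is found by descending the trie, and $\lambda_a(S)=\lambda_a(\{W\})$. To compute this, start with the first letter of $W$ as $\lambda$, and compare $W$ with $\lambda^\omega$ from left to right. Where $W$ has the larger letter, replace $\lambda$ by the prefix just read and continue. Where it has the smaller letter, stop. A prefix that agrees with $\lambda^\omega$ is no improvement: it is $\lambda^jy$ with $y$ a prefix of $\lambda$, and $g(\lambda^jy)=B^{-j|\lambda|}g(y)\le0$ for the current $\lambda$.

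Labels are at most $k^2$, so multiset differences can use one table of counters. A call thus costs $O(k)$, apart from its recursive call. A pass makes at most $n$ calls, since $|S|$ decreases. Each pass adds a nonempty word, so there are at most $k$ passes. The total is $O(nk^2)$. □

If the examples arrive in a stream, recomputing the hypothesis whenever their number doubles keeps the total time at $O(nk^2)$.

## 4 PAC learning

The sample bound needs only the standard counting argument [4]. The *error* of a hypothesis is the probability that it does not generate a random example.

**Theorem 8** *Draw $n\ge\epsilon^{-1}(k\ln(3k)+\ln(1/\delta))$ independent examples from any distribution on $\mathcal T(E)$. With probability at least $1-\delta$, every expression over $\Sigma$ that generates them all has error at most $\epsilon$.*

**Proof:** Write the words and the $\alpha$'s of (1) in a row. Mark each position as an $\alpha$, the first letter of a word, or a later letter. This shows that there are at most $3^kk!\le(3k)^k$ trace sets. One with error above $\epsilon$ contains all the examples with probability at most $e^{-\epsilon n}$. Sum over the trace sets. □

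## 5 Conclusion

For distinct letters, exact identification follows from the inclusions (2). With repeated letters, the time bound and a quadratic set of sufficient examples survive, although the original algorithm does not.

Part (b) of theorem 3 is claimed only for distinct letters. Run on indexed examples, figure 1 still generates every example and receives at most $\binom k2$ counterexamples, but like Ross's algorithm it can stop at an inexact hypothesis. The algorithm of section 3.3 always converges, but before its examples include $C$ it need not generate them or admit a counterexample. Whether a polynomial counterexample dialogue exists for repeated letters is not settled here. Even membership in $L(P)$ is NP-complete in that setting [12, 16].

Several ideas in section 3.2 come from Ross [15]: the order $R$ is his digraph, and the two sufficient examples and the count of deleted pairs are his. Peng and Chen [13] also split the common order of the examples into chains, for expressions without synchronization. Returning an inclusion-minimal hypothesis is Angluin's idea of descriptive generalization [1]. Identification in the limit is due to Gold [10], and polynomial characteristic sets such as $C$ are studied by de la Higuera [11].

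The closest work to section 3.3 is that of Berstel and Boasson [2]. They proved that $L(P)$ effectively determines $P$, up to the splitting of powers of a letter. Lemma 7 reproves this. For two words, efficient recovery from an automaton for the whole shuffle is given in [3, 7].

The word $\lambda$ is a first Lyndon factor, described through infinite powers as in [5], and the scan that computes it is Duval's [6]. Lemma 6 is a variant of Radford's result on shuffles of Lyndon words [14]. Its proof by discounting and summation by parts is adapted from the theory of the Gittins index [8, 9, 17].

## References

[1] D. Angluin. Finding Patterns Common to a Set of Strings. *Journal of Computer and System Sciences*, 21:46–62, 1980.

[2] J. Berstel and L. Boasson. Shuffle Factorization is Unique. *Theoretical Computer Science*, 273:47–67, 2002.

[3] F. Biegler, M. Daley, and I. McQuillan. Algorithmic Decomposition of Shuffle on Words. *Theoretical Computer Science*, 454:38–50, 2012.

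[4] A. Blumer, A. Ehrenfeucht, D. Haussler, and M.K. Warmuth. Occam's Razor. *Information Processing Letters*, 24:377–380, 1987.

[5] F. Dolce, A. Restivo, and C. Reutenauer. On Generalized Lyndon Words. arXiv:1812.04515, 2018.

[6] J.-P. Duval. Factorizing Words over an Ordered Alphabet. *Journal of Algorithms*, 4:363–381, 1983.

[7] J. Eremondi, O.H. Ibarra, and I. McQuillan. On the Complexity and Decidability of Some Problems Involving Shuffle. arXiv:1606.01199, 2016.

[8] J.C. Gittins. Bandit Processes and Dynamic Allocation Indices. *Journal of the Royal Statistical Society B*, 41:148–177, 1979.

[9] J.C. Gittins. *Multi-armed Bandit Allocation Indices*. Wiley, 1989.

[10] E.M. Gold. Language Identification in the Limit. *Information and Control*, 10:447–474, 1967.

[11] C. de la Higuera. Characteristic Sets for Polynomial Grammatical Inference. *Machine Learning*, 27:125–138, 1997.

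[12] A. Mansfield. On the Computational Complexity of a Merge Recognition Problem. *Discrete Applied Mathematics*, 5:119–122, 1983.

[13] F. Peng and H. Chen. Discovering Restricted Regular Expressions with Interleaving. arXiv:1504.00150, 2015.

[14] D.E. Radford. A Natural Ring Basis for the Shuffle Algebra and an Application to Group Schemes. *Journal of Algebra*, 58:432–454, 1979.

[15] B.J. Ross. The Inductive Inference of Finite Interleaving with Synchronization. Technical Report CS-94-02, Brock University, June 1994.

[16] M.K. Warmuth and D. Haussler. On the Complexity of Iterated Shuffle. *Journal of Computer and System Sciences*, 28:345–358, 1984.

[17] R. Weber. On the Gittins Index for Multiarmed Bandits. *Annals of Applied Probability*, 2:1024–1033, 1992.
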